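\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\one}{\bm{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bgamma}{\bm{\gamma}}
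\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\ttheta}{\tilde\theta}

\begin{document}

\title{A Short Proof of Double Robustness for Quadratic\\
Inference Functions in Cluster Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly robust quadratic inference function (DR-QIF) estimator of
\citet{yu2026} combines several weighted averages of pseudo-outcomes to
estimate a treatment effect from clustered data. Its main theorem asserts
consistency as soon as one of two nuisance models is correct. We prove this
theorem from a factorization, the law of large numbers and one finite-sample
inequality. The proof uses no derivatives, no rate for the nuisance
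estimators and no bound on the parameter. It covers both the closed-form
estimator and the minimizer of the QIF objective, which differ in general.
The same factorization and inequality give the asymptotic variance and the
efficiency comparison with doubly robust generalized estimating equations.
The original statement leaves two conditions implicit, one on the weights and
one on the outcome model. We state them and show that the theorem is false if
either is dropped. We also correct two side claims about efficiency.
\end{abstract}

\tableofcontents

%% -------------------------------------------------------------------
\section{Introduction}

Cluster randomized trials (CRTs) assign treatment to whole groups and record
outcomes on their members, so observations from the same group are dependent.
Marginal effects in such trials are usually estimated by generalized
estimating equations (GEE) \citep{liang1986}. The quadratic inference function
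(QIF) of \citet{qu2000} forms one estimating equation for each of several
basis matrices and combines them by the generalized method of moments (GMM)
\citep{hansen1982}.

Doubly robust (DR) estimators adjust for covariates through a propensity score
model and an outcome model, only one of which has to be right
\citep{robins1994,bang2005}. \citet{yu2026} applied QIF to DR pseudo-outcomes.
Theorem~2 of that paper, its main result, says that the resulting DR-QIF
estimator is doubly robust. Its Theorems~3 and~4 give asymptotic normality and
a variance comparison with DR-GEE. The consistency proof treats the two models
separately, expands the score in the nuisance parameters, bounds the Jacobians
and invokes a $\sqrt N$ rate. The variance comparison rests on a further lemma
that computes derivatives for logistic and generalized linear models. We know
of no other proof. The nearest related result is that of \citet{lyu2026}, for
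QIF in stepped-wedge trials with known randomization probabilities.

The QIF objective is a continuously updated GMM criterion \citep{hansen1996}.
Even for linear moments it is a ratio of polynomials and need not be convex
\citep{moreira2026}. The usual route to consistency for such criteria is
uniform convergence over a compact parameter set \citep{newey1994}, whereas
DR-QIF minimizes over the whole line. The proof in \citet{yu2026} treats only
the closed form obtained by holding the weight matrix fixed.

In this paper, we show that both versions of DR-QIF lie within an explicit
distance of DR-GEE, which is a single weighted mean. Consistency then follows
from the convergence of first and second sample moments. The ingredients are
classical. The factorization is a standard way of writing the augmented
inverse probability weighted (AIPW) estimator
\citep{lunceford2004,ding2023}, and the law of large numbers is Lemma~4.3 of
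\citet{newey1994}. Bounding the sample moments by comparing objective values
is a familiar device \citep{newey2004}. Our distance bound is close to the
observation of \citet{andrews2025} that the over-identification statistic
controls how far reweighting can move a GMM estimate. What we add is the
arrangement of these ideas into a short proof, together with examples that
mark the limits of the theorem. Everything beyond textbook probability is
proved below.

%% -------------------------------------------------------------------
\section{Data Structure, Causal Estimand, and Identification}

\subsection{Data Structure and Causal Estimand}

There are $N$ independent and identically distributed clusters. Cluster $i$
has $n_i\ge1$ members, a treatment $A_i\in\{0,1\}$, outcomes
$\bY_i=(Y_{ij})_{j\le n_i}$ and covariates $\bX_i=(\bX_{ij})_{j\le n_i}$.
Statements about member $j$ are made on the event $j\le n_i$. The potential
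outcomes $Y_{ij}(0)$ and $Y_{ij}(1)$ are integrable, and the target is the
average treatment effect
\begin{equation}
 \theta_0=\E[\tau_{ij}],\qquad \tau_{ij}=Y_{ij}(1)-Y_{ij}(0).
 \label{eq:ate}
\end{equation}
We write $Z_i$ for the part of $\bX_i$ on which the weights of
Section~\ref{sec:drqif} depend. It includes $n_i$. With the usual basis
matrices and with unit or marginal working variances, $Z_i=n_i$.

\subsection{Identification Assumptions}

\begin{assumption}[Consistency and no interference]\label{as:cons}
Potential outcomes depend only on the cluster's own treatment, and
$Y_{ij}=Y_{ij}(A_i)$.
\end{assumption}

\begin{assumption}[Exchangeability and overlap]\label{as:exch}
$(Y_{ij}(0),Y_{ij}(1))\perp A_i\mid\bX_i$, and $\Prob(A_i=1\mid\bX_i)$ is
bounded away from $0$ and $1$.
\end{assumption}

\begin{assumption}[A single estimand]\label{as:single}
$\E[\tau_{ij}\mid Z_i]=\theta_0$ for every $j$.
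\end{assumption}

The first two are Assumptions 1--4 of \citet{yu2026}. The third spells out
what that paper presupposes when it uses one number $\theta_0$ for differently
weighted averages of the $\tau_{ij}$. If $Z_i$ is constant, as in all of its
simulations, Assumption~\ref{as:single} is just the definition \eqref{eq:ate}.
Effects may vary arbitrarily with the remaining covariates.
\citet[Assumption~5]{lyu2026} impose the analogous condition on cluster size.
Examples~\ref{ex:size} and~\ref{ex:var}(a) show that it cannot be omitted.

\subsection{Nuisance Functions and Notation}

The working models are $\pi(\bX_i;\bxi)$ and $Q_a(\bX_{ij};\bgamma)$,
$a=0,1$, with finite-dimensional parameters. We call $\bxi$ \emph{correct} if
$\pi(\bX_i;\bxi)=\Prob(A_i=1\mid\bX_i)$. We call $\bgamma$ \emph{correct} if
\begin{equation}
 Q_a(\bX_{ij};\bgamma)=\E[Y_{ij}\mid A_i=a,\bX_i],\qquad a=0,1.
 \label{eq:correct}
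\end{equation}
By Assumptions~\ref{as:cons}--\ref{as:exch}, the right side is
$\E[Y_{ij}(a)\mid\bX_i]$.

\begin{remark}[The conditioning set]
\citet{yu2026} writes $\bX_{ij}$ on the right of \eqref{eq:correct}, but
assumes exchangeability only given $\bX_i$. The two definitions agree when the
rest of $\bX_i$ does not alter the conditional mean, a familiar implicit
assumption in marginal regression \citep{pepe1994}. When they disagree, the
definition with $\bX_{ij}$ need not identify $\theta_0$
(Example~\ref{ex:own}). See also Remark~\ref{rem:own}.
\end{remark}

%% -------------------------------------------------------------------
\section{Doubly Robust Pseudo-Outcome Construction}

Abbreviate $p=\pi(\bX_i;\bxi)$ and $q_a=Q_a(\bX_{ij};\bgamma)$. We consider
only parameter values for which $q_0$, $q_1$, $1/p$ and $1/(1-p)$ are bounded.
The AIPW pseudo-outcome is
\[
 \phi_{ij}(\bxi,\bgamma)
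 =q_1-q_0+\frac{A_i}{p}(Y_{ij}-q_1)-\frac{1-A_i}{1-p}(Y_{ij}-q_0).
\]

\begin{proposition}[Centering of the pseudo-outcome]\label{prop:center}
Under Assumptions~\ref{as:cons}--\ref{as:single}, if $\bxi$ or $\bgamma$ is
correct, then $\E[\phi_{ij}(\bxi,\bgamma)\mid Z_i]=\theta_0$.
\end{proposition}

\begin{proof}
Substituting $A_i=1$ and $A_i=0$ verifies that
\begin{equation}
 \phi_{ij}-\tau_{ij}
 =(A_i-p)\left\{\frac{Y_{ij}(1)-q_1}{p}+\frac{Y_{ij}(0)-q_0}{1-p}\right\}.
 \label{eq:factor}
\end{equation}
Given $\bX_i$, the two factors are independent. The first has conditional mean
zero if $\bxi$ is correct, and the second if $\bgamma$ is. Hence
$\E[\phi_{ij}\mid\bX_i]=\E[\tau_{ij}\mid\bX_i]$. Now condition on $Z_i$.
\end{proof}

\begin{remark}[Cluster-level confounders]\label{rem:own}
Suppose that $Z_i$ and the true and working propensity scores depend only on
cluster-level covariates contained in every $\bX_{ij}$. Then exchangeability
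also holds given $\bX_{ij}$. The same proof, conditioning on $\bX_{ij}$,
applies with the original definition of a correct outcome model.
\end{remark}

%% -------------------------------------------------------------------
\section{The DR-QIF Estimating Equations}
\label{sec:drqif}

\subsection{Definition}

Let $\bM_1=\bm I,\bM_2,\dots,\bM_m$ be $n_i\times n_i$ basis matrices, and let
$\bV_i(\bnu)=\mathrm{diag}\{\sigma_{ij}^2(\bnu)\}$ hold positive working
variances. Both are functions of $Z_i$. The finite-dimensional parameter $\bnu$
is absent if the variances are fixed. Otherwise it may be estimated, for
instance by pooling squared residuals over clusters. Let $\bW_i$ be the
$m\times n_i$ matrix with rows $\one^T\bV_i^{-1/2}\bM_r\bV_i^{-1/2}$. With
$\bet=(\bxi,\bgamma,\bnu)$ and $\bphi_i=(\phi_{ij})_{j\le n_i}$, the extended
score is
\[
 \bg_i(\theta;\bet)=\bW_i(\bphi_i-\theta\one)=\ba_i-\theta\bb_i,
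 \qquad \ba_i=\bW_i\bphi_i,\quad \bb_i=\bW_i\one .
\]
From now on, an omitted $\bet$ is set equal to its estimator $\hat\bet$, and a
bar denotes the average over clusters. Put
\[
 \bC_N(t)=\frac1N\sum_{i=1}^N\bg_i(t)\bg_i(t)^T,\qquad
 L(\theta,t)=\bar\bg(\theta)^T\bC_N(t)^{-1}\bar\bg(\theta),
\]
with $L=\infty$ if $\bC_N(t)$ is singular. The DR-QIF estimator is defined in
\citet[eq.~(17)]{yu2026} as
\begin{equation}
 \htheta_{\min}\in\operatorname*{argmin}_{\theta\in\mathbb R}L(\theta,\theta).
 \label{eq:min}
\end{equation}

\subsection{Closed-Form Solution}

The first coordinate of $\bb_i$ is $b_{i1}=\sum_j\sigma_{ij}^{-2}>0$. The
first equation alone therefore has the root $\ttheta=\bar a_1/\bar b_1$. This
is the DR-GEE estimator, the case $m=1$. Minimizing the quadratic
$L(\theta,\ttheta)$ gives the estimator computed in
\citet[eq.~(20) and Algorithm~S2]{yu2026}:
\begin{equation}
 \htheta_{\mathrm{cf}}
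 =\frac{\bar\bb^T\bC_N(\ttheta)^{-1}\bar\ba}
       {\bar\bb^T\bC_N(\ttheta)^{-1}\bar\bb}.
 \label{eq:cf}
\end{equation}
We let $\htheta$ stand for either \eqref{eq:min} or \eqref{eq:cf}.

\subsection{Comparison with DR-GEE}

For a positive definite matrix $\bC$, the Cauchy--Schwarz inequality applied
to $\bC^{1/2}\be_1$ and $\bC^{-1/2}\bx$, where $\be_1=(1,0,\dots,0)^T$, reads
\begin{equation}
 x_1^2\le C_{11}\;\bx^T\bC^{-1}\bx .
 \label{eq:cs}
\end{equation}
Equality holds exactly when $\bx$ is a multiple of $\bC\be_1$.

\begin{proposition}[Distance from DR-GEE]\label{prop:dist}
Suppose that $\bC_N(\ttheta)$ is invertible, and define $\rho,s,\kappa\ge0$ by
\[
 \rho^2=L(\ttheta,\ttheta),\qquad
 s^2=\frac1N\sum_i g_{i1}(\ttheta)^2,\qquad
 \kappa^2=\frac1N\sum_i b_{i1}^2 .
\]
Then $(\bar b_1-\rho\kappa)\,|\htheta-\ttheta|\le\rho s$.
\end{proposition}

\begin{proof}
Take $t=\htheta$ for \eqref{eq:min} and $t=\ttheta$ for \eqref{eq:cf}. A
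minimizer does at least as well as $\ttheta$, so $L(\htheta,t)\le\rho^2$. By
\eqref{eq:cs} and the triangle inequality in $\mathbb R^N$,
\[
 \bar b_1|\htheta-\ttheta|=|\bar g_1(\htheta)|
 \le\rho\Bigl\{\frac1N\sum_i g_{i1}(t)^2\Bigr\}^{1/2}
 \le\rho\bigl(s+\kappa|\htheta-\ttheta|\bigr).\qedhere
\]
\end{proof}

%% -------------------------------------------------------------------
\section{Asymptotic Theory}

\subsection{Regularity Conditions}

\begin{assumption}[Convergence of nuisance estimators]\label{as:conv}
$\hat\bet\pto\bet^*=(\bxi^*,\bgamma^*,\bnu^*)$.
\end{assumption}

\begin{assumption}[Boundedness and continuity]\label{as:bdd}
The cluster sizes and basis matrices are bounded, and $\E\|\bY_i\|^2<\infty$.
On a ball $U$ centered at $\bet^*$, the functions $\pi$, $Q_a$ and
$\sigma_{ij}^2$ are continuous in $\bet$, and $Q_a$, $1/\pi$, $1/(1-\pi)$ and
$1/\sigma_{ij}^2$ are uniformly bounded.
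\end{assumption}

Write $\bg_i^*=\bg_i(\theta_0;\bet^*)$ and $\bb^*=\E[\bW_i(\bnu^*)\one]$. Note
that $b_1^*>0$.

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
$\bLambda=\E[\bg_i^*\bg_i^{*T}]$ is positive definite.
\end{assumption}

These correspond to Assumptions 5--7 of \citet{yu2026}. We have written out
the second moment, the continuity of $\pi$ and the regularity of the working
variances, which that paper uses without listing. We have dropped its
requirements that $Q_a$ be twice differentiable and that $\E[\bb_i\bb_i^T]$ be
positive definite. The latter fails for $m>1$ whenever $Z_i$ is constant.

\subsection{Double Robustness}

\begin{theorem}[Double robustness; Theorem 2 of \citealp{yu2026}]
\label{thm:dr}
Let Assumptions~\ref{as:cons}--\ref{as:nondeg} hold, and let $\bxi^*$ or
$\bgamma^*$ be correct. Then $\htheta_{\min}$ and $\htheta_{\mathrm{cf}}$
exist with probability tending to one, and both converge in probability to
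$\theta_0$.
\end{theorem}

Proposition~\ref{prop:center} and the law of large numbers give
$\ttheta\pto\theta_0$ and $\rho\pto0$, and Proposition~\ref{prop:dist} carries
the limit over to $\htheta$. The full proof is in Appendix~\ref{app:dr}.

\begin{remark}[Other working variances]
The original proof allows working variances that depend on $(\bX_i,A_i)$, on
the ground that $\E[\phi_{ij}(\bxi^*,\bgamma^*)\mid\bX_i,A_i]=\theta_0$. In
general both this identity and the conclusion fail (Example~\ref{ex:var}).
When the identity does hold, it gives $\E\bg_i^*=\bm0$. After its first step,
our proof uses only this equation and
Assumptions~\ref{as:conv}--\ref{as:nondeg}, however the weights depend on the
cluster's data. So it also covers such weights whenever the original argument
is valid for them.
\end{remark}

\subsection{Asymptotic Normality}

The limit distribution needs a derivative and a rate. The proof of Theorem~3
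in \citet{yu2026} uses bounded second derivatives and the linear expansions of
M-estimators. The following suffices.

\begin{assumption}[Linearization]\label{as:lin}
The score $\bg_i(\theta_0;\bet)$ is continuously differentiable on $U$, with
$\E\sup_U\|\partial\bg_i/\partial\bet^T\|<\infty$. For square-integrable,
mean-zero functions $\bm\ell_i^\xi$ and $\bm\ell_i^\gamma$ of the data of
cluster $i$,
\[
 \hat\bxi-\bxi^*=\bar{\bm\ell}^{\xi}+o_p(N^{-1/2}),\qquad
 \hat\bgamma-\bgamma^*=\bar{\bm\ell}^{\gamma}+o_p(N^{-1/2}).
\]
If $\bnu$ is present, $\hat\bnu-\bnu^*=O_p(N^{-1/2})$.
\end{assumption}

Let $\bJ=(\bJ_\xi,\bJ_\gamma,\bJ_\nu)$ be the mean of
$\partial\bg_i(\theta_0;\bet)/\partial\bet^T$ at $\bet^*$, and define
\[
 \bpsi_i=\bg_i^*+\bJ_\xi\bm\ell_i^\xi+\bJ_\gamma\bm\ell_i^\gamma,\qquad
 \bSigma=\E[\bpsi_i\bpsi_i^T],\qquad
 \sigma^2(\bv)=\frac{\bv^T\bSigma\bv}{(\bv^T\bb^*)^2}.
\]

\begin{theorem}[Asymptotic normality; Theorem 3 of \citealp{yu2026}]
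\label{thm:clt}
Let Assumptions~\ref{as:cons}--\ref{as:lin} hold, and let $\bxi^*$ or
$\bgamma^*$ be correct. Then
\[
 \sqrt N(\htheta-\theta_0)\dto\mathcal N(0,\sigma^2_{\mathrm{QIF}}),\qquad
 \sqrt N(\ttheta-\theta_0)\dto\mathcal N(0,\sigma^2_{\mathrm{GEE}}),
\]
where $\sigma^2_{\mathrm{QIF}}=\sigma^2(\bLambda^{-1}\bb^*)$ and
$\sigma^2_{\mathrm{GEE}}=\sigma^2(\be_1)$. If both $\bxi^*$ and $\bgamma^*$
are correct, then $\bpsi_i=\bg_i^*$ and $\bSigma=\bLambda$.
\end{theorem}

The proof, in Appendix~\ref{app:clt}, computes no nuisance derivative. It uses
the known principle that a doubly robust moment is orthogonal to its nuisance
parameters \citep[see][]{chernozhukov2022}.

\subsection{Efficiency Comparison}

\begin{theorem}[Efficiency; Theorem 4 of \citealp{yu2026}, with the equality
case corrected]\label{thm:eff}
Let Assumptions~\ref{as:cons}--\ref{as:lin} hold, and let both $\bxi^*$ and
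$\bgamma^*$ be correct. Then
\[
 \sigma^2_{\mathrm{QIF}}=\frac1{\bb^{*T}\bLambda^{-1}\bb^*}
 \le\frac{\Lambda_{11}}{(b_1^*)^2}=\sigma^2_{\mathrm{GEE}},
\]
with equality if and only if $\bb^*$ is a multiple of $\bLambda\be_1$. In
particular, equality holds if $m=1$. It also holds if the working covariance
of DR-GEE is right, that is, if
$\mathrm{Cov}(\bphi_i\mid Z_i)=c\bV_i$ at $\bet^*$ for a constant $c>0$.
\end{theorem}

This is inequality \eqref{eq:cs} again; see Appendix~\ref{app:eff}.

\begin{remark}[Two claims that do not hold]
The original theorem adds that, for $m>1$, equality forces the working
correlation to be correct. Remark~6 of that paper extends the inequality to
the case of a single correct nuisance model. Examples~\ref{ex:equal}
and~\ref{ex:one} refute these two claims.
\end{remark}

%% -------------------------------------------------------------------
\section{Discussion}

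The theory of DR-QIF rests on two formulas, each used twice. The factorization
\eqref{eq:factor} centers the score. Because it does so for every value of the
other nuisance parameter, it also replaces the orthogonality lemma of the
original paper. The inequality \eqref{eq:cs}, which that paper uses for
efficiency, also gives consistency when it is applied to the sample. No
expansion is needed for consistency, so the nuisance estimators may converge
arbitrarily slowly.

The proof also shows where the protection ends. Double robustness guards
against an error in one nuisance model. It does not guard against weights that
favor individuals with unusually large or small effects. When effects vary
with cluster size or over time, different basis matrices can target different
averages, and Assumption~\ref{as:single} deserves attention.

\appendix

%% -------------------------------------------------------------------
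\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:dr} (Double Robustness)}
\label{app:dr}

\begin{proof}
\textit{Step 1: Centering.}
Since $\bW_i(\bnu)$ is a function of $Z_i$, Proposition~\ref{prop:center}
gives
\begin{equation}
 \E\,\bg_i(\theta_0;\bet)=\bm0
 \quad\text{for every $\bet\in U$ in which $\bxi$ or $\bgamma$ is correct.}
 \label{eq:zero}
\end{equation}
In particular, $\E\bg_i^*=\bm0$.

\textit{Step 2: Sample moments.}
Both $\bar\bg(\theta)$ and $\bC_N(\theta)$ are polynomials in $\theta$ whose
coefficients are first and second sample moments of $(\ba_i,\bb_i)$. On $U$,
the pair $(\ba_i,\bb_i)$ is continuous in $\bet$ and bounded by a constant
times $1+\|\bY_i\|$. By Lemma~\ref{lem:lln} below, the coefficients converge
in probability to their population values at $\bet^*$. Therefore
\begin{equation}
 \bar\bb\pto\bb^*,\qquad \bar\bg(t_N)\pto\bm0,\qquad \bC_N(t_N)\pto\bLambda
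 \qquad\text{whenever }t_N\pto\theta_0 .
 \label{eq:limits}
\end{equation}

\textit{Step 3: Conclusion.}
Taking $t_N=\theta_0$ gives
$\ttheta-\theta_0=\bar g_1(\theta_0)/\bar b_1\pto0$. Taking $t_N=\ttheta$ then
gives $\rho\pto0$. Since $s$ and $\kappa$ are $O_p(1)$ and
$\bar b_1\pto b_1^*>0$, Proposition~\ref{prop:dist} yields
$\htheta-\ttheta\pto0$.

It remains to check existence. With probability tending to one,
$\bar b_1>\rho\kappa$, and by Step~2 the matrix $\bC_N(\theta)$ is invertible
throughout the shrinking interval
$|\theta-\ttheta|\le\rho s/(\bar b_1-\rho\kappa)$. Then \eqref{eq:cf} is
defined, and the continuous function $L(\theta,\theta)$ has a minimum on this
interval, of value at most $\rho^2$. That minimum is global, because the proof
of Proposition~\ref{prop:dist} places every $\theta$ with
$L(\theta,\theta)\le\rho^2$ in the interval.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt} (Asymptotic Normality)}
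\label{app:clt}

\begin{proof}
\textit{Step 1: Vanishing derivatives.}
By dominated convergence, $\bJ$ is the derivative of
$\bet\mapsto\E\bg_i(\theta_0;\bet)$ at $\bet^*$. If $\bxi^*$ is correct,
\eqref{eq:zero} shows that this map stays zero as $(\bgamma,\bnu)$ varies, so
$\bJ_\gamma$ and $\bJ_\nu$ vanish. Likewise, $\bJ_\xi$ and $\bJ_\nu$ vanish if
$\bgamma^*$ is correct. This proves the last assertion, and shows that
$\bJ_\nu=\bm0$ in either case.

\textit{Step 2: The mean score.}
When $\hat\bet\in U$, we have
$\bar\bg(\theta_0)=\bar\bg^*+\hat\bJ(\hat\bet-\bet^*)$, where
\[
 \hat\bJ=\frac1N\sum_i\int_0^1
 \frac{\partial\bg_i}{\partial\bet^T}
 \bigl(\theta_0;\bet^*+u(\hat\bet-\bet^*)\bigr)\,du\pto\bJ
\]
by Lemma~\ref{lem:lln} applied to the integral. Assumption~\ref{as:lin} and
the central limit theorem give
$\sqrt N\,\bar\bg(\theta_0)=\sqrt N\,\bar\bpsi+o_p(1)
\dto\mathcal N(\bm0,\bSigma)$.

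\textit{Step 3: One linear equation.}
Each estimator is the root of an equation $\hat\bv^T\bar\bg(\theta)=0$, so its
error is $\hat\bv^T\bar\bg(\theta_0)/\hat\bv^T\bar\bb$. For $\ttheta$, take
$\hat\bv=\be_1$. For $\htheta_{\mathrm{cf}}$, take
$\hat\bv=\bC_N(\ttheta)^{-1}\bar\bb$. For $\htheta_{\min}$, the derivative of
$L(\theta,\theta)$ vanishes \citep[cf.][]{donald2000}, and it equals
$-2\hat\bv^T\bar\bg$ with
\[
 \hat\bv=\bC_N^{-1}\bigl(\bar\bb+\tfrac12\bC_N'\bC_N^{-1}\bar\bg\bigr),
 \qquad \bC_N'=d\bC_N/d\theta,
\]
all evaluated at $\htheta_{\min}$. Here $\bC_N'=O_p(1)$, because
$\htheta_{\min}$ and the coefficients of $\bC_N$ converge. By
\eqref{eq:limits}, $\hat\bv\pto\bLambda^{-1}\bb^*$ for both versions of
DR-QIF. Slutsky's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff} (Efficiency Comparison)}
\label{app:eff}

\begin{proof}
The two variance formulas follow from $\bSigma=\bLambda$. The inequality and
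its equality case are \eqref{eq:cs} with $\bC=\bLambda$ and $\bx=\bb^*$. If
$\mathrm{Cov}(\bphi_i\mid Z_i)=c\bV_i$, then Proposition~\ref{prop:center}
gives, with everything evaluated at $\bet^*$,
\[
 \bLambda\be_1
 =\E\bigl[\bW_i\,\mathrm{Cov}(\bphi_i\mid Z_i)\,\bV_i^{-1}\one\bigr]
 =c\,\bb^*.\qedhere
\]
\end{proof}

\subsection{The Law of Large Numbers with an Estimated Parameter}

\begin{lemma}[\citealp{newey1994}, Lemma 4.3]\label{lem:lln}
Let $f_1,f_2,\dots$ be independent and identically distributed continuous
random functions on $U$ with $\E\sup_U\|f_1\|<\infty$. If $\hat\bet\pto\bet^*$,
then $\bar f(\hat\bet)\pto\E f_1(\bet^*)$.
\end{lemma}

\begin{proof}
Let $\omega(\delta)=\E\sup_{\|\bet-\bet^*\|\le\delta}\|f_1(\bet)-f_1(\bet^*)\|$,
which tends to zero with $\delta$ by dominated convergence. By Markov's
inequality,
\[
 \Prob\bigl(\|\bar f(\hat\bet)-\bar f(\bet^*)\|>\varepsilon\bigr)
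 \le\Prob\bigl(\|\hat\bet-\bet^*\|>\delta\bigr)+\omega(\delta)/\varepsilon .
\]
Let $N\to\infty$ and then $\delta\to0$, and apply the ordinary law of large
numbers to $\bar f(\bet^*)$.
\end{proof}

%% -------------------------------------------------------------------
\section{Supplementary Materials: Counterexamples}

These examples are not used in the proofs. Each satisfies Assumptions 1--7 of
\citet{yu2026} as printed. Unless we say otherwise, $A_i$ is a fair coin
independent of the covariates and potential outcomes, the working propensity
score is $1/2$, the outcome model is the true one, and $\bV_i=\bm I$.

When $m=2$, we take $\bM_2=\one\one^T-\bm I$, and the only covariate is $n_i$,
which has two equally likely values. With $\bm u_i=(1,n_i-1)^T$, we then have
$\bg_i(\theta)=\bm u_i\sum_j(\phi_{ij}-\theta)$ and $\bb_i=n_i\bm u_i$. Since
$\bm u_i^T\one=n_i$, the positive definite matrix
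$\bm K=\E[\bm u_i\bm u_i^T]$ satisfies $\bm K^{-1}\bb^*=(1,1)^T$.

\subsection{The Implicit Conditions}

\begin{example}[Effects that vary with cluster size]\label{ex:size}
Let $m=2$, $n_i\in\{1,2\}$ and $Y_{ij}(a)=a(n_i-1)$, so that
$\phi_{ij}=n_i-1$. The average effect is $1/2$ over clusters and $2/3$ over
individuals. Here $\E\ba_i=(1,1)^T$ and $\bb^*=(3/2,1)^T$. Hence
$\ttheta\pto2/3$ and $\bC_N(\ttheta)\pto\frac49\bm K$. It follows that
$\htheta_{\mathrm{cf}}\pto4/5$, which is neither average, although both
nuisance models are correct.
\end{example}

\begin{example}[Unrestricted working variances]\label{ex:var}
Let $m=n_i=1$, so that $\htheta=\ttheta$.

(a) Let $X_i\in\{0,1\}$ be a fair coin, $Y_{i1}(a)=aX_i$ and
$\sigma_{i1}^{-2}=1+X_i$. Then $\phi_{i1}=X_i$ and $\htheta\pto2/3$, whereas
$\theta_0=1/2$.

(b) Let $Y_{i1}(a)=1$, use the outcome model $Q_a=0$, and let
$\sigma_{i1}^{-2}=1+A_i$. Then $\phi_{i1}=4A_i-2$ and $\htheta\pto2/3$,
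whereas $\theta_0=0$.
\end{example}

\begin{example}[Conditioning on a member's own covariates]\label{ex:own}
Let $m=1$ and $n_i=2$. Let $X_{i1}$ and $X_{i2}$ be independent fair signs
with product $S_i$. Put $Y_{ij}(a)=S_i$ and
$\Prob(A_i=1\mid\bX_i)=1/2+S_i/4$, so that $\theta_0=0$. The pair $(A_i,S_i)$
is independent of each single $X_{ij}$, and
$\E[Y_{ij}\mid A_i=a,X_{ij}]=a-1/2$. With this outcome model and the working
propensity score $1/2$, both residual terms of $\phi_{ij}$ have mean zero.
Thus $\htheta\pto1$.
\end{example}

\subsection{The Efficiency Claims}

\begin{example}[Equality under a wrong working correlation]\label{ex:equal}
Let $m=2$ and $n_i\in\{1,4\}$. Given $n_i$, let
$\bY_i(0)=\bY_i(1)\sim\mathcal N(\bm0,\bm R_{n_i})$, where $\bm R_1=1$ and
\[
 \bm R_4=\frac14
 \begin{pmatrix}4&1&-1&0\\1&4&0&-1\\-1&0&4&1\\0&-1&1&4\end{pmatrix}.
\]
Then $\bphi_i=(4A_i-2)\bY_i$ has conditional covariance $4\bm R_{n_i}$. Every
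row of $\bm R_{n_i}$ sums to one, so
$\bLambda\be_1=\E[4n_i\bm u_i]=4\bb^*$. Theorem~\ref{thm:eff} gives
$\sigma^2_{\mathrm{QIF}}=\sigma^2_{\mathrm{GEE}}$, although $\bm R_4$ is
neither the identity nor exchangeable.
\end{example}

\begin{example}[Loss of efficiency with one correct model]\label{ex:one}
Let $m=2$, $n_i\in\{1,2\}$ and $Y_{ij}(a)=1/n_i$. Use the wrong outcome model
$Q_a=0$ and the correct propensity model $\pi=\xi$, with $\hat\xi=\bar A$.
When both arms are represented, the fitted pseudo-outcomes sum to zero. So
$\ttheta=0=\theta_0$ and $\sigma^2_{\mathrm{GEE}}=0$.

Put $H_i=4A_i-2$. Then $\bg_i^*=H_i\bm u_i$ and $\bLambda=4\bm K$, so
$\bLambda^{-1}\bb^*$ is a multiple of $\bv=(1,1)^T$. Also
$\bJ_\xi=-4\E\bm u_i$ and $\ell_i^\xi=H_i/4$. Hence
$\bv^T\bpsi_i=(n_i-3/2)H_i=\pm1$ and $\bv^T\bb^*=5/2$, which gives
$\sigma^2_{\mathrm{QIF}}=4/25>\sigma^2_{\mathrm{GEE}}$.
\end{example}

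\end{document}
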